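# Block-Diagonal versus Fully Connected Tanh Networks: A Nearly Exponential Separation for Small-Step SGD from Xavier Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kopitkov and Indelman (2019) observed that a network made of many narrow parallel blocks estimates multi-modal log-densities much better than a fully connected one. They linked this to the bandwidth of the model kernel and left the mechanism open. We prove such a separation for tanh networks with equal hidden widths, Gaussian Xavier initialization and zero initial readout. Training is by SGD with small decaying steps on their PSO-LDE losses, which include noise contrastive estimation. For a density with $k$ modes on the circle, a fully connected network of any polynomial width and depth makes essentially no progress for $\exp(ck/\log^6k)$ steps. With the same step sizes, a block-diagonal network of constant block size, depth $O(\log k)$ and $\mathrm{poly}(k)$ blocks learns this density in $\mathrm{poly}(k)$ steps. In this setting $k^{1-o(1)}$ blocks are necessary for learning with polynomial size and time. The positive result holds for every Lipschitz log-density on a sphere of fixed dimension. The cause is a gap between a typical block and the average block. On the circle, a typical block is analytic in a strip that does not shrink with depth. The averaged kernel, however, has a component whose bandwidth is exponentially small in the ratio of depth to block size.

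## 1 Introduction

Density estimation is a basic task in statistics and its applications, and neural networks (NNs) are now a common model for it. *Probabilistic Surface Optimization* (PSO), introduced by Kopitkov and Indelman (2019), treats the NN as a surface that is pushed *up* at data samples and *down* at samples of a known density. The model kernel determines how far each push spreads, and hence how much detail the surface can acquire.

One of their main experimental findings concerns the architecture. On a multi-modal target, their best fully connected (FC) network had a squared log-density error above 1. A block-diagonal (BD) network, which is a sum of narrow deep networks, reached about 0.05. Expressive power cannot explain an advantage over wide FC networks, because a BD network is a wide FC network with most weights set to zero. The authors measured a narrower kernel for BD networks and asked where it comes from.

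We prove that such an advantage exists and can be nearly exponential. All results concern tanh networks with $N$ blocks of width $S$ and depth $L$, with Gaussian Xavier hidden layers and a unit-variance first layer. The case $N=1$ is the FC network. Our contributions are:

(a) On the circle, the features at initialization are analytic in a strip of width $1/N$, up to logarithmic factors in $N$ and $S$. The strip does not depend on depth (Theorem 1).

(b) For $S\ge2$ and large $L$, the kernel averaged over blocks has a component of bandwidth $e^{-\Theta(L/S)}$ and weight $e^{-O(L/S)}$ (Theorem 2).

(c) With a small initial readout, small steps and small accumulated noise, SGD needs about $e^{k/N}$ steps to learn a certain density with $k$ modes on the circle. This holds for networks of polynomial size, up to logarithms in the exponent and a polynomial factor (Theorem 3).

(d) For fixed $S\ge2$, logarithmic depth and polynomially many blocks suffice for small-step SGD, started from zero readout, to learn any Lipschitz log-density on a sphere of fixed dimension. The exponent does not depend on $S$ (Theorem 4).

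The mechanism is an order of operations. The slope of a random block is a product of random factors, one per layer, with mean square at most one. Most blocks therefore flatten, but a few become very steep. Widening a layer averages the factors before they are multiplied, which suppresses the steep cases. Adding blocks multiplies first and averages afterwards, which keeps them.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 studies the kernel, Section 5 studies training, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Related Work

### 2.1 Multi-Branch Architectures

Xie et al. (2017) showed empirically that adding branches can help more than adding width or depth. Haeffele and Vidal (2017) and Zhang et al. (2019) proved that many branches make the loss landscape closer to convex. Littwin et al. (2020) showed that the tangent kernel of a large sum of networks approaches the mean kernel of one member. That mean is the object of our Theorem 2. Zhang and Sompolinsky (2024) found benefits of narrow branches in a Bayesian setting. These works do not give a training-time lower bound for the FC competitor.

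### 2.2 Separations Between Architectures

Convolutional networks provably outperform FC networks on some tasks (Li et al., 2021; Malach and Shalev-Shwartz, 2021). Those proofs exploit an input symmetry that only the FC network has. Such an argument cannot apply here, since both of our architectures have the same rotation-invariant input layer. Hardness arguments that cover every architecture (Shamir, 2018) cannot separate the two either. The idea that parallel units serve as lottery tickets appears in Edelman et al. (2023), for sparse parities.

### 2.3 Spectral Bias and Finite Width

NNs learn high frequencies slowly (Rahaman et al., 2019). Xu et al. (2020) connected this to the exponential Fourier decay of tanh in two-layer networks. For wide ReLU networks, depth localizes the kernel (Buchanan et al., 2021), but at fixed depth the rate of spectral decay is the same as for shallow networks (Bietti and Bach, 2021).

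The ratio of depth to width controls the fluctuations of gradients and kernels (Hanin, 2018; Hanin and Nica, 2020). In wide tanh networks at Xavier scale, the variances of values and slopes both decay like $1/l$ in the layer index $l$ (Roberts and Yaida, 2022). We build on both ideas. What we add is control in the complex plane at all widths and depths, and a lower bound on the high-frequency part of the averaged kernel.

The last step of our positive result is a standard random-feature and lazy-training argument (Rahimi and Recht, 2008; Daniely, 2017; Cao and Gu, 2019).

## 3 Formulation

Inputs lie on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, with uniform probability measure $\mu$. For $d=1$ we write $X=(\cos x,\sin x)$. Norms are Euclidean norms or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. Constants $c,C>0$ may change between lines and are absolute unless stated otherwise.

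### 3.1 NN Architecture

A *block* of size $S$ and depth $L$ computes
$$
z_1=W_1X+b_1,\qquad h_l=\tanh(z_l)\in\mathbb R^S,\qquad z_{l+1}=W_{l+1}h_l+b_{l+1}.
$$
A network with $N$ blocks has hidden parameters $w$, readout $a$ and $\theta=(a,w)$. Its features and output are
$$
\varphi_w(X)=\big(1,h_L^{(1)}(X),\dots,h_L^{(N)}(X)\big),\qquad f_\theta(X)=\langle a,\varphi_w(X)\rangle .
$$
This is the BD architecture of Kopitkov and Indelman. It is a sub-network of the FC network of width $NS$.

At the initialization $w_0$, all entries are independent. The entries of $W_1$ and $b_1$ are $\mathcal N(0,1/2)$, so that $z_1(X)$ is standard normal. For $l\ge2$, the entries of $W_l$ are $\mathcal N(0,1/S)$ and $b_l=0$, which is the Gaussian form of the Xavier rule (Glorot and Bengio, 2010).

Unless stated otherwise, the initial readout is $a_0=0$. The surface then starts exactly at the down log-density. The model kernel $g_\theta(X,X')=\langle\nabla f_\theta(X),\nabla f_\theta(X')\rangle$ starts at $\langle\varphi_{w_0}(X),\varphi_{w_0}(X')\rangle$.

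### 3.2 Optimization

The down distribution is $\mu$. The data have density $p$ with respect to $\mu$, and the target is $f^*=\log p$. Fix $\alpha>0$ and take the PSO-LDE magnitudes
$$
M^U(s)=(1+e^{\alpha s})^{-1/\alpha},\qquad M^D(s)=(1+e^{-\alpha s})^{-1/\alpha}=e^sM^U(s).
$$
The case $\alpha=1$ is noise contrastive estimation (Gutmann and Hyvärinen, 2010). Let $\widetilde M^U,\widetilde M^D$ be the antiderivatives that vanish at 0. The loss and the PSO divergence are
$$
\mathcal L(f)=\int\big[\widetilde M^D(f)-p\,\widetilde M^U(f)\big]d\mu,\qquad D(f)=\mathcal L(f)-\mathcal L(f^*)\ge0 .
$$
Both magnitudes and their derivatives are bounded by 1. Since $M^U$ decreases and $M^D$ increases, $\mathcal L$ is convex in $f$. We write $\mathcal L(\theta)$ for $\mathcal L(f_\theta)$.

All parameters are trained, by the update $\theta_{t+1}=\theta_t-\lambda_t\Gamma\widehat\nabla_t$, where
$$
\widehat\nabla_t=\frac1{n_t}\sum_{i=1}^{n_t}\Big[M^D\big(f_{\theta_t}(X_i^D)\big)\nabla f_{\theta_t}(X_i^D)-M^U\big(f_{\theta_t}(X_i^U)\big)\nabla f_{\theta_t}(X_i^U)\Big].
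$$
The samples $X_i^U\sim p\mu$ and $X_i^D\sim\mu$ are fresh at each step, and $n_t=\infty$ denotes the exact gradient. The steps $\lambda_t$ and batch sizes $n_t$ are deterministic. The fixed diagonal matrix $\Gamma$ has entries in $(0,1]$ and allows layer-wise learning rates. We put $s_t=\lambda_0+\dots+\lambda_{t-1}$.

## 4 Model Kernel vs Number of Blocks

### 4.1 Few Blocks

**Theorem 1 (Analytic Features).** *Let $d=1$, $N,S,L\ge1$ and $\delta\in(0,1)$. For a small absolute constant $c$, put*
$$
\eta=\frac{c\,\delta}{N\log^6(eNS/\delta)},\qquad \rho=\frac{c\,\eta^3}{S^2L^5}. \tag{1}
$$
*With probability at least $1-\delta/2$ over $w_0$, every coordinate of $\varphi_w(\cos x,\sin x)$ is holomorphic in $(x,w)$ near the complex set*
$$
\{|\operatorname{Im}x|\le\eta,\ \|w-w_0\|\le\rho\},
$$
*and is bounded by 1 on this set. In particular, when $a_0=0$, for every integer $k\ge1$,*
$$
\iint g_{\theta_0}(X,X')\cos(kx)\cos(kx')\,d\mu\,d\mu\le NS\,e^{-2k\eta}.
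$$

The proof is in Appendix A. Depth does not appear in $\eta$, and width appears only through a logarithm. For an FC network of polynomial size, the initial kernel therefore has almost no weight beyond polylogarithmic frequencies.

### 4.2 Many Blocks

As $N\to\infty$, the normalized kernel $(g_{\theta_0}-1)/(NS)$ converges to
$$
K(X,X')=\mathbb E\big[h_{L,1}(X)h_{L,1}(X')\big],
$$
where $h_{L,1}$ is the first output unit of one block. Put
$$
\psi(X,X')=\frac{1+\langle X,X'\rangle}2=1-\frac{\|X-X'\|^2}4 .
$$
The power $\psi^n$ is a positive semidefinite bump of bandwidth about $n^{-1/2}$.

**Theorem 2 (Narrow Component).** *We have $K=\sum_{n\ge0}c_n\psi^n$, with coefficients $c_n\ge0$ that do not depend on $d$. For each $S\ge2$ there is $L_0(S)$ such that, for $L\ge L_0(S)$,*
$$
\sum_{e^{L/(2S)}\le n\le e^{12L/S}}c_n\ \ge\ e^{-21L/S}.
$$

The proof is in Appendix B. The weight of this component is a fixed power of its bandwidth. By Theorem 1, a typical single block on the circle gives such fine scales only exponentially small weight. The component is thus carried by rare blocks.

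## 5 Density Estimation via BD and FC Networks

### 5.1 Failure with Few Blocks

On the circle, consider the density with $k$ modes
$$
p_k(x)=1+\tfrac12\cos(kx).
$$
Its logarithm is bounded and $k$-Lipschitz. The divergence of the flat surface, $D_0=D(0)>0$, depends only on $\alpha$.

**Theorem 3 (Plateau).** *Let $d=1$, $p=p_k$, $N,S,L\ge1$ and $\delta\in(0,1)$. Let $\eta$ be as in Eq. (1), and put $m=2NSLk/\delta$. There is $C=C(\alpha)$ for which the following holds. Assume:*

1. *$\|\Gamma^{-1/2}a_0\|\le m^{-C}$, which includes $a_0=0$.*
2. *$\lambda_t\le m^{-C}$ for all $t$.*
3. *$\sum_t(1+s_{t+1})\lambda_t^2/n_t\le m^{-C}$.*

*Then, with probability at least $1-\delta$,*
$$
D(f_{\theta_t})\ge D_0-e^{-k\eta}\qquad\text{for all }t\text{ with }s_t\le m^{-C}e^{k\eta}.
$$

The proof is in Appendix C. Assumption 3 is void for exact gradients. For single samples, it holds for $\lambda_t=\lambda(t+1)^{-3/4}$ with $\lambda$ polynomially small. The theorem does not assume large width or a fixed kernel.

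### 5.2 Success with Many Blocks

**Theorem 4 (Polynomial Learning).** *For $d\ge1$ and $S\ge2$ there are constants $L_1=L_1(S,d)$ and $C_d$, the latter independent of $S$, with the following property. Let $f^*$ be $k$-Lipschitz in geodesic distance, with $k\ge1$, and let $\varepsilon,\delta\in(0,1)$. Assume:*

1. *$L\ge4S\log(k/\varepsilon)+L_1$ and $N\ge(e^{L/S}/\delta)^{C_d}$.*
2. *$a_0=0$, $\Gamma=I$, and $\lambda_t\le N^{-2}$ for all $t$.*
3. *$s_T\ge1$.*

*Then, for any batch sizes, $\min_{t\le T}D(f_{\theta_t})\le\varepsilon$ with probability at least $1-\delta$.*

The proof is in Appendix D. At the smallest allowed depth, the numbers of blocks, steps and samples can all be taken polynomial in $k/(\varepsilon\delta)$.

### 5.3 Separation of BD and FC

**Corollary 5 (Separation).** *There is an absolute constant $b_0$ with the following property. Fix $\alpha>0$, $S_0\ge2$, $b\ge b_0$ and $\gamma\in(0,1]$, and let $b'$ be a sufficiently large integer. Train on $p_k$ with $a_0=0$, $\Gamma=I$, $n_t=1$ and $\lambda_t=k^{-b'}(t+1)^{-3/4}$. For all large $k$:*

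1. *Some BD network with $S=S_0$, $L=O(\log k)$ and $NSL\le k^{b_0}$ reaches $D\le1/k$ within $k^{4b'}$ steps, with probability at least $0.99$.*
2. *Each network with $NSL\le k^b$ and $N\le k^{1-\gamma}$ keeps $D\ge D_0/2$ for $\exp(c_bk^\gamma/\log^6k)$ steps, with probability at least $0.99$.*

*The case $\gamma=1$ covers FC networks, including the one that contains the network of part 1.*

**Proof.** For part 1, apply Theorem 4 with $\varepsilon=1/k$, $\delta=0.01$ and the smallest allowed $L$ and $N$. For large $k$ we have $e^{L/S}\le k^9$, so $NSL\le k^{b_0}$ for an absolute $b_0$. The steps are admissible if $b'\ge2b_0$. Moreover $s_T\ge k^{-b'}T^{1/4}$, so $T=k^{4b'}$ suffices.

For part 2, apply Theorem 3 with $\delta=0.01$, so that $m\le200k^{b+1}$. Since $s_{t+1}\le4(t+1)^{1/4}$, the sum in assumption 3 is $O(k^{-2b'})$. Thus the assumptions hold for large $b'$. Finally, $k\eta\ge2c_bk^\gamma/\log^6k$ for some $c_b>0$, while $s_t\le t$, and $m^{-C}\ge e^{-k\eta/2}$ for large $k$. ∎

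**Remark 6.** The separation compares two architectures under one initialization rule. Theorem 3 does not cover a first layer scaled up with $k$, larger hidden variances, unequal widths, a readout of order one, large noisy steps, or Adam. It also needs an analytic activation.

The main experiments of Kopitkov and Indelman use Leaky-ReLU, Adam and a small ratio $L/S$, so they lie outside our theorems. Three of their trends agree with the mechanism found here: more blocks help, more layers help, and very wide blocks hurt.

## 6 Conclusions and Future Work

For tanh networks at Xavier initialization, trained with small steps from a zero readout, the number of blocks limits the resolution that can be learned on the circle. To learn $p_k$ with polynomial size and time, $k^{1-o(1)}$ blocks are necessary and $k^{O(1)}$ are sufficient. Width and depth cannot replace them.

Our upper exponent is large, and the exact one remains open. So do a lower bound on higher-dimensional spheres and the effect of large SGD noise. It would also be useful to know whether rare steep blocks give a polynomial advantage for piecewise linear activations.

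## Appendix A. Proof of Theorem 1

### A.1 Lemmata

In this subsection, $\eta\in(0,1]$ is arbitrary. Let $\Sigma_\eta=\{|\operatorname{Im}\zeta|\le\eta\}$. Let $\mathcal A_\eta$ be the set of $2\pi$-periodic functions that are holomorphic near $\Sigma_\eta$ and real on $\mathbb R$. Write $g_\eta(x)=g(x+\mathrm i\eta)$, with norms $\|\cdot\|_1,\|\cdot\|_2$ taken under $\mu$.

**Lemma 7.** *For $g\in\mathcal A_\eta$:*

1. $\sup_{\Sigma_\eta}|\operatorname{Im}g|^2\le C\eta\|g'_\eta\|_2^2$.
2. $\sup_{\Sigma_\eta}|\operatorname{Im}g|\le2\pi\|g'_\eta\|_1$.
3. $\sup_{\Sigma_{\eta/2}}|g|^2\le C\eta^{-1}\|g_\eta\|_2^2$.
4. $|\hat g(k)|\le e^{-|k|\eta}\sup_{\Sigma_\eta}|g|$.

**Proof.** Since $|\hat g(j)|=|\hat g(-j)|$, we have $\|g_\eta\|_2^2=\sum_j|\hat g(j)|^2\cosh(2j\eta)$. On $\Sigma_\eta$ we also have $|\operatorname{Im}g|\le\sum_j|\hat g(j)|\sinh(|j|\eta)$. Parts 1 and 3 follow from Cauchy–Schwarz and the bounds
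$$
\sum_{j\ne0}\frac{\sinh^2(j\eta)}{j^2\cosh(2j\eta)}\le\sum_{j\neq0}\min(\eta^2,j^{-2})\le C\eta,\qquad \sum_j\frac{e^{|j|\eta}}{\cosh(2j\eta)}\le\frac C\eta .
$$
The function $\operatorname{Im}g_\eta$ has mean zero, so it vanishes somewhere. This gives part 2 on the boundary, and the maximum principle extends it to the strip. Part 4 follows by shifting the contour. ∎

Consider one block with infinitely many layers, as a function of the complex angle. Primes on $z_l$ and $h_l$ denote derivatives in the angle. Let $\mathcal F_l$ be generated by the first $l$ layers, and write $|v|_S=\|v\|/\sqrt S$.

The coordinates of $z_1$ are entire. If those of $z_l$ lie in $\mathcal A_\eta$, put
$$
\epsilon_l=\max_i\sup_{\Sigma_\eta}|\operatorname{Im}z_{l,i}|^2 .
$$
If $\epsilon_1+\dots+\epsilon_l\le1/4$, the coordinates of $h_l$ and $z_{l+1}$ also lie in $\mathcal A_\eta$, and we continue. Otherwise we set $\tau=l$ and put $\epsilon_j=0$ for $j>l$. Thus $\tau<\infty$ exactly when $\sum_l\epsilon_l>1/4$.

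For real $u$ and $|y|\le1/2$,
$$
|\tanh'(u+\mathrm iy)|=\frac1{\cosh^2u-\sin^2y}\le e^{2y^2}\operatorname{sech}^2u, \tag{2}
$$
$$
|\operatorname{Re}\tanh(u+\mathrm iy)|=\frac{|\sinh2u|}{\cosh2u+\cos2y}\ge|\tanh u|. \tag{3}
$$
Fix $\zeta=x+\mathrm i\eta$. On $\{l<\tau\}$, define
$$
v_l=e^{-2(\epsilon_1+\dots+\epsilon_l)}h_l'(\zeta),\qquad r_l=\operatorname{Re}h_l(\zeta),
$$
and set both to zero otherwise. By Eq. (2),
$$
|v_{l+1,i}|\le\operatorname{sech}^2\big((W_{l+1}r_l)_i\big)\,\big|(W_{l+1}v_l)_i\big|. \tag{4}
$$

**Lemma 8.** *Uniformly in $x$, $\eta$, $S$ and $l$,*
$$
\mathbb E|v_l|_S\le Ce^{-cl/S},\qquad \mathbb E|v_l|_S^2\le C\Big(\frac1l+\frac{\log^4(eS)}S\Big).
$$

**Proof.** *Basic moments.* We have $\mathbb E|v_1|_S^4\le C$. For fixed complex $v$, the variable $|W_{l+1}v|_S^2$ has the law of $|v|_S^2(tA+(1-t)A')$ for some $t\in[0,1]$. Here $A,A'$ are independent copies of $\chi_S^2/S$.

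The factor $tA+(1-t)A'$ has mean 1 and second moment at most $1+2/S$. By concavity and symmetry, its mean square root is largest at $t=1/2$. There it equals
$$
\mathbb E\sqrt{\chi^2_{2S}/(2S)}\le e^{-c/S}.
$$
With Eq. (4), this proves the first claim. It also shows that $\mathbb E|v_l|_S^2$ is nonincreasing in $l$, and that $\mathbb E|v_l|_S^4\le C$ for $l\le S$. It remains to prove $\mathbb E|v_l|_S^2\le C/l$ for large $S$ and $l\le l_0=\lfloor S/\log^4S\rfloor$.

*A good event.* Put $q_l=|r_l|_S^2$ and write $W_{l+1}r_l=\sqrt{q_l}\,G_l$. If $r_l=0$, take $G_l=W_{l+1}(1,\dots,1)^T$. Similarly write $\operatorname{Re}z_1(\zeta)=\sqrt{q_0}\,G_0$, where $q_0=(1+\cosh^2\eta)/2\ge1$. The $G_l$ are independent standard normal vectors. Define
$$
A_l=\frac1S\sum_iG_{l,i}^2,\quad Q_l=\frac1S\sum_iG_{l,i}^4,\quad P_l=A_0\cdots A_{l-1},\quad \kappa=\frac1{\log S}.
$$
Let $\mathcal G$ be the event that $|\log P_l|\le\kappa$ and $Q_l\le3e^\kappa A_l$ for all $0\le l\le l_0$.

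For integers $1\le t\le S/4$ we have $\mathbb EA_l^{\pm t}\le e^{4t^2/S}$. Markov's inequality with $t=\lceil5\log^2S\rceil$ gives $\mathbb P(|\log P_l|>\kappa)\le CS^{-5}$.

Next, $Q_l-3e^\kappa A_l$ is an average of $S$ independent variables with mean at most $-3\kappa$ and bounded eighth moment. It is therefore positive with probability at most $C(\kappa^2S)^{-4}$. A union bound gives $\mathbb P(\mathcal G^c)\le CS^{-2}$.

*Lower bound on $q_l$.* Let $y_0=1/2$ and $y_{l+1}=y_l(1-y_l)$. Then $y_l\le1/(l+2)$, and
$$
\sum_{j<l}(y_j+y_j^2)\ge\log(y_0/y_l)\ge\log(l/2). \tag{5}
$$
We claim that on $\mathcal G\cap\{l<\tau\}$, for $l\le l_0$,
$$
q_l\ge\bar q_l:=\tfrac12e^{-2\kappa}P_ly_l .
$$
This holds for $l=0$. For the induction step, use Eq. (3), the monotonicity of $\tanh^2$ in $|u|$, and the inequality $\tanh^2u\ge u^2-\frac23u^4$. They give
$$
q_{l+1}\ge\bar q_lA_l\Big(1-\frac{2\bar q_lQ_l}{3A_l}\Big)\ge\bar q_lA_l(1-y_l)=\bar q_{l+1}.
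$$
Hence the $\mathcal F_l$-measurable event
$$
E_l=\{q_j\ge e^{-3\kappa}y_j/2\text{ for all }j\le l\}
$$
contains $\mathcal G\cap\{l<\tau\}$.

*Damping of the slope.* Given $\mathcal F_l$, the variable $(W_{l+1}v_l)_i$ is a multiple of $G_{l,i}$ plus an independent centered term. For a standard normal $G$, the variables $G^2$ and $\operatorname{sech}^4(\sqrt q\,G)$ are negatively correlated, being oppositely monotone in $|G|$. So Eq. (4) yields
$$
\mathbb E\big[|v_{l+1}|_S^2\mid\mathcal F_l\big]\le\chi(q_l)|v_l|_S^2,\qquad \chi(q):=\mathbb E\operatorname{sech}^4(\sqrt q\,G).
$$
The function $\chi$ decreases, and $\chi(q)\le1-2q+Cq^2$. Together with Eq. (5), this gives
$$
\mathbb E\big[|v_l|_S^2\mathbf 1_{E_l}\big]\le C\exp\Big(-e^{-3\kappa}\sum_{j<l}y_j\Big)\le Cl^{-1+3\kappa}\le\frac Cl .
$$
Outside $E_l$, either $v_l=0$ or $\mathcal G$ fails. By Cauchy–Schwarz and the fourth-moment bound, this part contributes at most $C/S\le C/l$. ∎

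**Lemma 9.** $\mathbb P(\tau<\infty)\le C\eta\Lambda^6$, *where* $\Lambda=\log(eS/\eta)$.

**Proof.** Condition on $\mathcal F_l$ and work on $\{l<\tau\}$. Each $\|(z'_{l+1,i})_\eta\|_2^2$ is a positive semidefinite Gaussian quadratic form, with mean at most $e\int|v_l|_S^2d\mu$. Such a form $Y$ satisfies $\mathbb Ee^{Y/(4\mathbb EY)}\le\sqrt2$. The expected maximum over $i$ is therefore at most $C\log(eS)$ times the mean. Lemmas 7(1) and 8 give
$$
\mathbb E\epsilon_{l+1}\le C\eta\Lambda\big(1/l+\Lambda^4/S\big).
$$
In the same way, $\mathbb E\epsilon_1\le C\eta\Lambda$. With $l_1=\lceil C_1S\Lambda\rceil$, we obtain $\mathbb E\sum_{l\le l_1}\epsilon_l\le C\eta\Lambda^6$.

For the remaining layers, Lemmas 7(2) and 8 give $\mathbb E\sqrt{\epsilon_{l+1}}\le CSe^{-cl/S}$. Thus $\mathbb E\sum_{l>l_1}\sqrt{\epsilon_l}\le C\eta$ when the absolute constant $C_1$ is large. If $\tau<\infty$, one of these two sums exceeds $1/8$. Markov's inequality completes the proof. ∎

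The last lemma is deterministic and holds for every $d$. For $j\le l$, put $J_{j,l}=\partial z_l/\partial z_j$. Thus $J_{j,j}=I$ and
$$
J_{j,l+1}=W_{l+1}\operatorname{diag}(\tanh'z_l)\,J_{j,l}. \tag{6}
$$

**Lemma 10.** *Fix the parameters of one block and an input $X\in\mathbb C^{d+1}$ with $\|X\|\le2$. Suppose that $|\operatorname{Im}z_{l,i}|\le1/2$, $\|W_l\|\le M$ and $\|J_{j,l}\|\le M$ for all $i$ and all $j\le l\le L$. Change the parameters by a complex vector of norm at most*
$$
\rho_M=c/(\sqrt SL^2M^3).
$$
*Then all pre-activations have imaginary part at most $3/4$ in absolute value. In particular, the units are holomorphic there and bounded by 1.*

**Proof.** On $|\operatorname{Im}z|\le3/4<\pi/4$ we have $|\tanh z|\le1$ and $|\tanh''z|\le C_0$, for some $C_0\ge1$. Let $\Delta_l$ be the change in $z_l$, and put $r=1/(4C_0LM^2)\le1/4$.

We have $\Delta_1=e_1$ with $\|e_1\|\le3\rho_M$. If $\|\Delta_l\|\le r$, Taylor's formula gives
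$$
\Delta_{l+1}=J_{l,l+1}\Delta_l+e_{l+1},\qquad\|e_{l+1}\|\le C_0Mr^2+3\sqrt S\rho_M .
$$
Since $\Delta_{l+1}=\sum_{j\le l+1}J_{j,l+1}e_j$, induction yields
$$
\|\Delta_{l+1}\|\le LM\big(C_0Mr^2+3\sqrt S\rho_M\big)\le r,
$$
provided $\rho_M\le r/(6\sqrt SLM)$. ∎

### A.2 Proof of Theorem

Apply Section A.1 to one block with strip width $\eta'=2\eta$. For $l\ge1$ and any fixed matrix $Y$, we have $\mathbb E\|W_{l+1}Y\|_F^2=\|Y\|_F^2$. By Eqs. (2) and (6), the sequence
$$
\mathbf 1_{\{l\le\tau\}}\,e^{-4(\epsilon_1+\dots+\epsilon_{l-1})}\,\|J_{j,l}(x+\mathrm i\eta')\|_F^2,\qquad l\ge j,
$$
is a supermartingale that starts at most at $S$. Applying Lemma 7(3) to each entry, we get
$$
\mathbb E\Big[\mathbf 1_{\{\tau=\infty\}}\sup_{\Sigma_\eta}\|J_{j,l}\|_F^2\Big]\le CS/\eta .
$$
Also $\mathbb E\|W_l\|_F^2=S$.

Take $M=L\sqrt S/\eta$. By Markov's inequality and Lemma 9, the hypotheses of Lemma 10 hold throughout $\Sigma_\eta$, except with probability $C\eta\log^6(eS/\eta)$. For small $c$ in Eq. (1), the sum of this bound over the $N$ blocks is at most $\delta/2$, and $\rho\le\rho_M$. Lemma 10 now gives the first claim. The second follows from Lemma 7(4), applied to each of the $NS$ output units. ∎

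## Appendix B. Proof of Theorem 2

Restrict one block to a great circle, and let $\phi(x)=h_{L,1}(X(x))$. This is a smooth stationary process with $|\phi|\le1$. Put $\omega=\lceil e^{L/(2S)}\rceil$.

### B.1 Lemmata

**Lemma 11.** *For $S\ge2$ and $L\ge L_0(S)$, we have $\mathbb P(|\phi'(0)|\ge7\omega)\ge e^{-10L/S}$.*

**Proof.** We let the value of the block decay at its usual rate, and force only the part of the slope orthogonal to the value to grow. The triangular decomposition used for this is classical for Gaussian matrix products (Newman, 1986).

*Recursion.* At $x=0$, let $x_l=\|z_l\|$. Let $\alpha_l$ be the signed component of $z_l'$ along $z_l$, and let $\beta_l$ be the norm of the orthogonal component. Define $\tilde\alpha_l,\tilde\beta_l$ in the same way from $h_l'$ and $h_l$.

We have $\|h_l-z_l\|\le x_l^3$ and $\|h_l'-z_l'\|\le x_l^2\|z_l'\|$. The unit vectors along $h_l$ and $z_l$ therefore differ by at most $2x_l^2$, and
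$$
|\tilde\alpha_l-\alpha_l|,\ |\tilde\beta_l-\beta_l|\le5x_l^2(|\alpha_l|+\beta_l). \tag{7}
$$
Apply $W_{l+1}$ to an orthonormal pair adapted to $(h_l,h_l')$, and orthogonalize the images. This gives
$$
x_{l+1}\le\sqrt{A_l}\,x_l,\qquad\alpha_{l+1}=\sqrt{A_l}\,\tilde\alpha_l+\xi_l\tilde\beta_l,\qquad\beta_{l+1}=\sqrt{B_l}\,\tilde\beta_l . \tag{8}
$$
Here $A_l\sim\chi_S^2/S$, $B_l\sim\chi^2_{S-1}/S$ and $\xi_l\sim\mathcal N(0,1/S)$. All of these variables are independent of each other and of the first layer.

Define $\Pi_l=\prod_{j<l}\sqrt{B_j}$, $U_1=1$, and
$$
U_{l+1}=\sqrt{A_l/B_l}\,(U_l+1)+\frac{3|\xi_l|}{\sqrt{B_l}},\qquad Z_L=\sum_{l\le L}(U_l+3)\prod_{j<l}A_j .
$$
Suppose that $|\alpha_1|\le1$, $\beta_1\in[1,2]$ and $5x_1^2Z_L\le1/2$. Then, for $l\le L$,
$$
|\alpha_l|\le U_l\Pi_l,\qquad\beta_l/\Pi_l\in[1/2,5/2]. \tag{9}
$$
Indeed, assume Eq. (9) up to $l$. The error bounds in Eq. (7), divided by $\Pi_j$ and summed over $j\le l$, total at most $5x_1^2Z_L\le1/2$. Hence $\beta_{l+1}/\Pi_{l+1}=\tilde\beta_l/\Pi_l$ is within $1/2$ of $\beta_1$. Eq. (8) then gives $|\alpha_{l+1}|\le U_{l+1}\Pi_{l+1}$.

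The same conditions imply $x_L^2\le1/30$. Consequently $\|h_L'\|\ge\Pi_L/4$.

*Change of measure.* Let $\widetilde{\mathbb P}$ be the law under which $B_l\sim\chi^2_{S+3}/S$ and the other variables are unchanged.Under this law, $\widetilde{\mathbb E}\sqrt{A_l/B_l}\le\sqrt{S/(S+1)}<1$, so $\sup_l\widetilde{\mathbb E}U_l<\infty$. By Borel–Cantelli, $U_l\le l^2$ eventually. Since $\mathbb E\log A_l<0$, the product $\prod_{j<l}A_j$ decays exponentially almost surely. Hence $\sup_LZ_L<\infty$ almost surely, and there is $Z_*=Z_*(S)$ with
$$
\widetilde{\mathbb P}\big(\sup_LZ_L\le Z_*\big)\ge3/4 .
$$
The bounds $\log(n-1)\le\mathbb E\log\chi_n^2\le\log n$ give
$$
1.38/S\le\log(1+2/S)\le\widetilde{\mathbb E}\log B_l\le3/S .
$$
By the law of large numbers, the event
$$
F=\big\{Z_L\le Z_*,\ \ e^{1.2L/S}\le\Pi_L^2\le e^{4L/S}\big\}
$$
has $\widetilde{\mathbb P}(F)\ge1/2$ for large $L$.

The law of $\chi^2_{S+3}/S$ is the law of $B_l$ reweighted by $B_l^2/\mathbb EB_l^2$, where $\mathbb EB_l^2=1-S^{-2}\ge e^{-1/S}$. Therefore
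$$
\mathbb P(F)=(1-S^{-2})^{L-1}\,\widetilde{\mathbb E}\big[\mathbf 1_F\,\Pi_L^{-4}\big]\ge\tfrac12e^{-9L/S}.
$$

*Conclusion.* The vectors $z_1$ and $z_1'$ are independent nondegenerate Gaussians. The event
$$
\{|\alpha_1|\le1,\ \beta_1\in[1,2],\ 5x_1^2Z_*\le1/2\}
$$
thus has a probability $c_S>0$, and it is independent of $F$. When both events occur, some coordinate of $h_L'$ has absolute value at least $e^{0.6L/S}/(4\sqrt S)$. This exceeds $7\omega$ for large $L$. The coordinates are exchangeable, so for large $L$,
$$
\mathbb P(|\phi'(0)|\ge7\omega)\ge\frac{c_S}{2S}e^{-9L/S}\ge e^{-10L/S}.\qquad∎
$$

### B.2 Proof of Theorem

Given the later layers, $h_{L,1}$ is a bounded function of $z_1$. The vectors $z_1(X)$ and $z_1(X')$ are standard normal with coordinatewise correlation $\psi(X,X')$. Expanding in Hermite polynomials gives $K=\sum_nc_n\psi^n$, where $c_n$ is the expected squared norm of the degree-$n$ part.

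On the circle, $\psi^n=\cos^{2n}((x-x')/2)$. As a function of $x-x'$, this is the characteristic function of $Y_n=\mathrm{Bin}(2n,1/2)-n$. Hence
$$
\mathbb E|\hat\phi(j)|^2=\sum_nc_n\mathbb P(Y_n=j),\qquad|Y_n|\le n,\qquad\mathbb EY_n^2=n/2 .
$$

*Mass at high degrees.* Let $V$ be the de la Vallée Poussin operator of order $\omega$. Its Fourier multiplier lies in $[0,1]$, equals 1 for $|j|\le\omega$, and vanishes for $|j|\ge2\omega$. Its norm on $L^\infty$ is at most 3. Bernstein's inequality for trigonometric polynomials gives $|(V\phi)'|\le6\omega$. By Lemma 11, stationarity and Parseval's identity,
$$
e^{-9L/S}\le\mathbb E\big|(\phi-V\phi)'(0)\big|^2\le\sum_{|j|>\omega}j^2\,\mathbb E|\hat\phi(j)|^2\le\frac12\sum_{n>\omega}nc_n . \tag{10}
$$

*Upper cutoff.* As in Lemma 8, $\mathbb E|h_l'|_S^4\le C(1+2/S)^l$. Coordinatewise,
$$
h_l''=\tanh'(z_l)z_l''+\tanh''(z_l)(z_l')^2,
$$
and both derivatives of tanh are bounded by 1. Minkowski's inequality gives
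$$
\big(\mathbb E|h_{l+1}''|_S^2\big)^{1/2}\le\big(\mathbb E|h_l''|_S^2\big)^{1/2}+Ce^{l/S}.
$$
Since $\mathbb EY_n^4\ge n^2/4$, it follows that for large $L$,
$$
\sum_nn^2c_n\le4\,\mathbb E\phi''(0)^2\le CL^2e^{2L/S}\le e^{3L/S}.
$$
Thus the terms with $n>e^{12L/S}$ contribute at most $e^{-9L/S}$ to $\sum nc_n$. By Eq. (10), the terms with $\omega<n\le e^{12L/S}$ contribute at least $e^{-9L/S}$. Dividing by $e^{12L/S}$ proves the theorem. ∎

## Appendix C. Proof of Theorem 3

Condition on the event of Theorem 1, and put $\varepsilon=e^{-k\eta}$.

*The loss is nearly minimal near the initialization.* There is $s_\alpha\in(0,1]$ such that $\widetilde M^U$ is holomorphic and bounded by 1 near the disc $|s|\le s_\alpha$. Choose $R=m^{-C_1}$, with $C_1=C_1(\alpha)$, so that $R\le\rho$ and $2R\sqrt{2NS}\le s_\alpha$. Take $C\ge C_1$, so that $\|a_0\|\le R$.

Then $|f_\theta|\le s_\alpha$ on $\Sigma_\eta$ for every complex $\theta$ with $\|\theta-\theta_0\|\le R$. The derivative of $\widetilde M^D-\widetilde M^U$ has the sign of its argument, so this function is nonnegative on $\mathbb R$. For real $\theta$ in the ball, Lemma 7(4) therefore gives
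$$
\mathcal L(\theta)\ge-\frac12\int\cos(kx)\,\widetilde M^U(f_\theta)\,d\mu\ge-\varepsilon . \tag{11}
$$
Since $D(f_\theta)=D_0+\mathcal L(\theta)$, it suffices to show that SGD stays in this ball.

*One step.* Cauchy's estimates bound the first two $\theta$-derivatives of $f_\theta$ on the ball of radius $R/2$. Hence there is $G$, with $1\le G\le m^{C_2}$ and $C_2=C_2(\alpha)$, such that on this ball
$$
\|\nabla^2\mathcal L\|\le G,\qquad\|\widehat\nabla_t\|\le G,\qquad\mathbb E_t\|\widehat\nabla_t-\nabla\mathcal L(\theta_t)\|^2\le G^2/n_t .
$$
Here $\mathbb E_t$ conditions on the past. For large $C$, we have $\lambda_tG\le R/4$.

Let $\sigma$ be the first time that $\|\theta_t-\theta_0\|>R/4$. All iterates up to and including time $\sigma$ lie in the ball of radius $R/2$. Put
$$
E_t=\mathcal L(\theta_t)+\varepsilon,\qquad\gamma_t=\|\Gamma^{1/2}\nabla\mathcal L(\theta_t)\| .
$$
By Eq. (11), $E_t\ge0$ for $t\le\sigma$.

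The loss is convex in $a$ and vanishes at $a=0$, so $\langle a,\nabla_a\mathcal L\rangle\ge\mathcal L$. For $t<\sigma$, smoothness and this inequality give
$$
\mathbb E_tE_{t+1}\le E_t-\tfrac12\lambda_t\gamma_t^2+G^3\lambda_t^2/n_t,
$$
$$
\mathbb E_t\|\Gamma^{-1/2}a_{t+1}\|^2\le\|\Gamma^{-1/2}a_t\|^2-2\lambda_t(E_t-\varepsilon)+\lambda_t^2\big(\gamma_t^2+G^2/n_t\big).
$$
Define $V_t=(1+s_t)E_t+\frac12\|\Gamma^{-1/2}a_t\|^2$. Since $\lambda_t\le1/2$,
$$
\mathbb E_tV_{t+1}\le V_t-\tfrac14(1+s_{t+1})\lambda_t\gamma_t^2+\varepsilon\lambda_t+2G^3(1+s_{t+1})\lambda_t^2/n_t . \tag{12}
$$

*Total displacement.* Fix $T$ with $s_T\le m^{-C}/\varepsilon$. Assumption 1 gives $V_0\le\varepsilon+4\sqrt{NS}\,m^{-C}$. Summing Eq. (12) and using $V_{T\wedge\sigma}\ge0$, we obtain
$$
\mathbb E\sum_{t<T\wedge\sigma}(1+s_{t+1})\lambda_t\gamma_t^2\le4\varepsilon+m^{C_3-C},
$$
where $C_3$ does not depend on $C$. Moreover,
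$$
\sum_{t<T}\frac{\lambda_t}{1+s_{t+1}}\le\log(1+s_T)\le\min(s_T,2k).
$$
By Cauchy–Schwarz,
$$
\mathbb E\Big(\sum_{t<T\wedge\sigma}\lambda_t\gamma_t\Big)^2\le4m^{-C}+2k\,m^{C_3-C}.
$$
This bounds the drift part of $\theta_{T\wedge\sigma}-\theta_0$. The martingale part has second moment at most $G^2m^{-C}$, by assumption 3.

Markov's inequality now gives $\mathbb P(\sigma\le T)\le m^{C_4-C}$, with $C_4$ independent of $C$ and $T$. For large $C$, this is at most $\delta/2$. Adding the failure probability of Theorem 1 completes the proof. ∎

## Appendix D. Proof of Theorem 4

Put $H=e^{L/S}\ge e^{L_1/S}(k/\varepsilon)^4$. By increasing $L_1$, we may assume that $H$ exceeds any fixed polynomial in $L$ whose coefficients depend on $S$ and $d$. Since $f^*$ vanishes somewhere, $|f^*|\le\pi k$.

*A good readout exists.* Let $\kappa=\sum c_n\psi^n$, with $n$ restricted to the range in Theorem 2. At geodesic distance $u$ we have $\psi=\cos^2(u/2)$. Integration in polar coordinates shows that $\int\psi^nd\mu\ge c(d)\,n^{-d/2}$. It also shows that the mean distance under the normalized weight $\psi^n$ is at most $C(d)\,n^{-1/2}$. Thus
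$$
\bar\kappa:=\int\kappa(X,X')\,d\mu(X')\ge c(d)H^{-21-6d}.
$$
The smoothed target $\tilde f=\bar\kappa^{-1}\int\kappa(\cdot,X')f^*(X')\,d\mu(X')$ satisfies
$$
\|\tilde f-f^*\|_\infty\le C(d)\,kH^{-1/4}\le\varepsilon/16 .
$$
Its squared norm in the reproducing kernel Hilbert space of $\kappa$ is
$$
\bar\kappa^{-2}\iint\kappa(X,X')f^*(X)f^*(X')\,d\mu\,d\mu\le\pi^2k^2/\bar\kappa\le B:=H^{6d+23}.
$$
Because $K-\kappa$ is positive semidefinite, $\tilde f$ also lies in the space of $K$, with no larger norm (Aronszajn, 1950). Hence there is a function $\zeta$ of the parameters of one block such that
$$
\tilde f(X)=\mathbb E[\zeta\,h_{L,1}(X)],\qquad\mathbb E\zeta^2\le B .
$$

Let $a^*$ put weight $\zeta^{(j)}/N$ on the first unit of block $j$, and zero elsewhere. Set $\theta^*=(a^*,w_0)$. Then $\mathbb E\|a^*\|^2\le B/N$, and $\mathbb E(f_{\theta^*}(X)-\tilde f(X))^2\le B/N$ for every $X$. The magnitudes are bounded by 1, so $D(f)\le\int|f-f^*|(1+p)\,d\mu$. Therefore
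$$
\mathbb P\big(D(f_{\theta^*})>\varepsilon/4\big)\le16\varepsilon^{-1}\sqrt{B/N}. \tag{13}
$$

*All blocks are stable.* Put $M=N^{1/20}$ and $r=2d+11$. At a fixed real input, apply Eq. (6) to each column of $J_{j,l}$. Since $\mathbb E(\chi_S^2/S)^r\le e^{r^2/S}$, we get
$$
\mathbb E\|J_{j,l}\|^{2r}\le S^rH^{r^2}.
$$
Also $\mathbb E\|W_l\|^{2r}\le C(S,d)$.

Take a net of $\mathbb S^d$ with spacing $\rho_M/(2M)$ and at most $C(S,d)(L^2M^4)^d$ points. The hypotheses of Lemma 10 hold for all blocks at all net points, except with probability
$$
C(S,d)\,L^{2d+2}H^{r^2}M^{20+4d-2r}\le H^{r^2+1}N^{-1/10}. \tag{14}
$$
Now change the parameters of a block by at most $\rho_M/4$, and move its input from a net point by at most the spacing. This is equivalent to a parameter change of norm at most $\rho_M$ at the net point, because the input change can be absorbed into $b_1$.

Lemma 10 and Cauchy's estimate then bound the parameter derivative of each block's output by $8\sqrt S/\rho_M$. The bound holds for all $X$, within distance $\rho_M/8$ of the initialization. For large $C_d$, we have $8\sqrt S/\rho_M\le N^{1/5}$. The matrix $\partial_w\varphi_w$ is block-diagonal, so
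$$
\|\partial_w\varphi_w(X)\|\le N^{1/5}\qquad\text{for all }X\text{ and all }\|w-w_0\|\le R:=N^{-1/4}. \tag{15}
$$

*Descent.* Fix an initialization for which Eq. (15) holds and $D(f_{\theta^*})\le\varepsilon/4$. Let $\sigma$ be the first time at which $D(f_{\theta_t})\le\varepsilon$, or $\|\theta_t-\theta^*\|>R$, or $t=T$.

If $t<\sigma$, then $\|a^*\|\le R$ and $\|a_t\|\le2R$. At $\theta=\theta_t$,
$$
\langle\nabla f_\theta,\theta-\theta^*\rangle-(f_\theta-f_{\theta^*})=\langle a,\partial_w\varphi_w\,(w-w_0)\rangle-\langle a^*,\varphi_w-\varphi_{w_0}\rangle .
$$
By Eq. (15), the right side is at most $3N^{-3/10}$ in absolute value. Convexity of $\mathcal L$ in $f$ gives
$$
\langle\nabla\mathcal L(\theta_t),\theta_t-\theta^*\rangle\ge D(f_{\theta_t})-D(f_{\theta^*})-6N^{-3/10}\ge\tfrac34\varepsilon-6N^{-3/10}.
$$
Also $\|\widehat\nabla_t\|^2\le12NS$ and $\lambda_t\le N^{-2}$. For large $C_d$, it follows that
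$$
\mathbb E_t\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-\varepsilon\lambda_t .
$$

Thus $\|\theta_t-\theta^*\|^2+\varepsilon s_t$, stopped at $\sigma$, is a nonnegative supermartingale that starts at $\|a^*\|^2$. If $D(f_{\theta_\sigma})>\varepsilon$, its final value is at least $\min(R^2,\varepsilon)=N^{-1/2}$. Averaged over the initialization, this has probability at most $B/\sqrt N$.

Together with Eqs. (13) and (14), the total failure probability is at most $\delta$ when $N\ge(H/\delta)^{C_d}$ and $C_d$ is large in terms of $d$. ∎
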